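# Cutting Two Hierarchies at Once: Unless P = NP, the Variation of Information Is the Only Tractable Additive Precision–Recall Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The VI-Cut algorithm finds the cut of a hierarchical clustering that is closest, in variation of information (VI), to a flat set of annotations. Biological annotations usually form a hierarchy of their own. We show that the two hierarchies can be cut together, optimally under VI, by one minimum-cut computation. Our main result is a lower bound that limits this improvement. Consider distances that charge each element $h(\text{precision})+h(\text{recall})$, with $h$ continuous and strictly decreasing. For every metric of this form other than a multiple of VI, the problem is NP-hard, even with a small constant error per element. It is equally hard for a broad class of monotone penalties that grow more slowly than the logarithm. When the nodes may also carry scores, we classify all continuous, homogeneous, efficiently computable distances that are sums over pairs of overlapping clusters: each is either solved by a minimum cut or NP-hard.

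## 1. Introduction

A hierarchical clustering must usually be flattened before it can be used to predict annotations. Navlakha, White, Nagarajan, Pop and Kingsford [14] proposed to do this by choosing the cut of the tree that minimizes the variation of information [13] to the known annotations. Their method, VI-Cut, is an exact dynamic program. They also proved that the problem becomes NP-complete if each element may choose among several annotations.

In both of their applications the annotations are themselves nested. The MIPS catalog arranges protein complexes in a hierarchy, and species lie within genera and families. VI-Cut needs a level to be fixed in advance, and for MIPS the lowest one is used. A tree may, however, resolve the subcomplexes of one complex and only the outline of another. It is therefore natural to choose the resolution of the annotations together with the cut of the tree.

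Let $E$ be the set of $n$ annotated elements. A *hierarchy* on $E$ is a forest of nonempty subsets of $E$ in which the roots partition $E$ and each internal node is partitioned by its two or more children. A *dendrogram* is a hierarchy with one root and singleton leaves. We write $\mathrm{Cut}(T)$ for the set of partitions of $E$ into nodes of $T$. Each distance $d$ between clusterings gives a computational problem:

**Problem 1** ($d$-DOUBLE CUT). *Given hierarchies $T$ and $L$ on $E$, find $C\in\mathrm{Cut}(T)$ and $D\in\mathrm{Cut}(L)$ that minimize $d(C,D)$.*

Typically $T$ is a dendrogram, the leaves of $L$ are the most specific annotations, and the roots of $L$ are the broadest categories that the user will accept. VI-Cut solves the case in which $L$ has no internal nodes. Its recurrence also accepts arbitrary scores on the nodes, such as a charge per cluster. This suggests a second problem:

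**Problem 2** (SCORED $d$-DOUBLE CUT). *Given also a rational score for each node of $T$ and of $L$, minimize $d(C,D)$ plus the scores of the nodes in $C$ and in $D$.*

**Our contributions.** With one hierarchy, the choice of VI has no computational significance, because the same dynamic program handles every distance that is a sum over clusters. With two hierarchies, the choice determines the complexity. For VI, we solve Problem 1 exactly and Problem 2 to any precision in polynomial time (Theorem 1). The remaining results show how far this can be taken.

**Lower bound for other distances.** VI charges each element the negative logarithms of its precision and recall. If the negative logarithm is replaced by any other continuous, strictly decreasing function that yields a metric, apart from a rescaling, then Problem 1 is NP-hard to approximate within a small constant per element (Theorem 2). The theorem also covers monotone penalties of sublogarithmic growth, under the mild conditions of Definition 2, including those behind the B-cubed and element-centric scores. It needs only a dendrogram and a two-level catalog.

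**A classification with node scores.** For continuous, homogeneous, efficiently computable distances that are sums over pairs of overlapping clusters, one sign condition separates the polynomial cases of Problem 2 from the NP-hard ones (Theorem 3).

**Limits for VI itself.** Problem 1 for VI contains the unweighted minimum $s$–$t$ cut problem, and it becomes NP-hard if the number of clusters is prescribed (Theorem 4).

### 1.1 Related work: matching two hierarchies

Apart from [14], the closest work we know is that of Canzar et al. [4]. They seek a maximum-weight matching between antichains of two trees, prove APX-hardness, and give a 2-approximation. Their weights are part of the input and only matched pairs count, whereas here a fixed distance scores every overlap. Varas et al. [17] cut several image hierarchies jointly through a linear programming relaxation of a different objective. We know of no earlier polynomial exact algorithm for Problem 1 under VI, and of no classification by distance.

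Our algorithm combines two classical ideas: the submodularity of entropy [7], and the minimization of quadratic Boolean functions with precedence constraints by network cuts [15, 16]. Submodularity is also the boundary of tractability for finite-valued Boolean constraints with unary costs [5], and Theorem 3 follows that pattern. The result of [5] does not apply directly, since it allows a constraint to be placed on any variables, any number of times. Here each interaction uses up elements of a node, and enlarging the node changes its other interactions.

Meilă [12] characterized VI by axioms that include additivity along refinements. Corollary 1 derives that axiom from tractability.

## 2. Methods

### 2.1 Distances between clusterings

Logarithms are natural, and we do not divide distances by $n$. Thus our VI is $n$ times that of [14].

**Definition 1** (decomposable distance). *A distance is* decomposable *if*
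$$d(C,D)=\sum_{u\in C,\ v\in D,\ u\cap v\ne\emptyset} w(|u|,|v|,|u\cap v|)$$
*for a fixed function $w$, and $d(C,C)=0<d(C,D)$ whenever $C\neq D$. It is* regular of degree $\alpha$ *if $w$ is defined and continuous for all real $0<m\le\min(a,b)$, and $w(ta,tb,tm)=t^\alpha w(a,b,m)$ for all $t>0$.*

Let $C(e)$ be the cluster of $C$ that contains $e$. The *precision* and *recall* of $e$ are
$$p_e=\frac{|C(e)\cap D(e)|}{|C(e)|},\qquad r_e=\frac{|C(e)\cap D(e)|}{|D(e)|}.$$

**Definition 2** (penalty). *A* penalty *is a continuous, symmetric function $g:(0,1]^2\to[0,\infty)$, nonincreasing in each argument, such that $h(p)\doteq g(p,1)$ is strictly decreasing, $h(1)=0$, and $g(p,r)\le h(p)+h(r)$. It is* additive *if equality always holds. Its* precision–recall distance *is $d_g(C,D)=\sum_{e\in E} g(p_e,r_e)$.*

Every $d_g$ is regular of degree 1, with $w(a,b,m)=m\,g(m/a,m/b)$. VI is given by the additive penalty with $h(p)=\ln(1/p)$. Table 1 in Section 3.1 lists other examples.

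### 2.2 Finding the best pair of cuts

**Couplings.** For sets $u$ and $v$, abbreviate $w(|u|,|v|,|u\cap v|)$ to $w(u,v)$, and put $w(u,v)=0$ if they are disjoint. If $u$ is partitioned into children $u_i$ and $v$ into children $v_j$, their *coupling* is
$$J(u,v)\doteq w(u,v)-\sum_i w(u_i,v)-\sum_j w(u,v_j)+\sum_{i,j}w(u_i,v_j). \tag{1}$$
We call $d$ *attractive* if every coupling is at most zero.

VI is attractive. Its function is $w=m\ln a+m\ln b-2m\ln m$, and the first two terms cancel in (1). What remains is $J(u,v)=-2|u\cap v|\,I$, where $I\ge0$ is the mutual information between the child of $u$ and the child of $v$ that contain a uniformly random element of $u\cap v$.

**Theorem 1.** *Let $d$ be decomposable and attractive, and suppose that $w$ can be evaluated to $k$ bits on integers up to $n$ in time polynomial in $n$ and $k$. Then* SCORED $d$-DOUBLE CUT *can be solved within additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, by one minimum cut in a network with $O(n)$ vertices.* VI-DOUBLE CUT *can be solved exactly in polynomial time.*

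*Proof.* Encode $C$ by setting $x_u=1$ if $u$ lies strictly above the cut, and $x_u=0$ otherwise. Leaves have $x_u=0$. Write $u^+$ for the parent of $u$, and put $x_{u^+}=1$ if $u$ is a root. The cuts correspond exactly to the Boolean vectors with $x_u\le x_{u^+}$, and $x_{u^+}-x_u$ indicates whether $u\in C$. Encode $D$ by $y$ in the same way. Then
$$d(C,D)=\sum_{u,v}w(u,v)(x_{u^+}-x_u)(y_{v^+}-y_v)=\Lambda(x,y)+\sum_{u,v\text{ internal}}J(u,v)\,x_uy_v, \tag{2}$$
where $\Lambda$ is affine. Scores change only $\Lambda$. Since $J\le0$, we can write $Jx_uy_v=Jx_u+|J|\,x_u(1-y_v)$.

Make each internal node a vertex of a network, placed on the source side when its variable is 1. Add the following arcs:

- an arc $u\to v$ of capacity $|J(u,v)|$ for each coupling;
- an arc of infinite capacity from each internal non-root node to its parent;
- for each variable with linear coefficient $\lambda$, an arc of capacity $|\lambda|$, to the sink if $\lambda>0$ and from the source otherwise.

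The finite cuts are the feasible pairs $(x,y)$, and their capacities equal the objective up to a constant. Rounding the $O(n^2)$ capacities gives the first claim.

For VI, the number $\exp(\mathrm{VI})=\prod_e(p_er_e)^{-1}$ is a ratio of integers at most $n^{2n}$. Distinct values of VI therefore differ by at least $n^{-4n}/2$, and any smaller $\varepsilon$ gives an exact optimum. □

The same network handles any number of hierarchies if the objective is a nonnegative combination of their pairwise distances.

**The gain over a fixed level.** Let $L$ have $2k$ roots, each divided into $k$ classes of $k$ elements. Let the children of the root of $T$ be the first $k$ roots of $L$ and the $k^2$ classes of the other $k$ roots, with singletons directly below them. The joint optimum is 0. If $D$ is fixed at either level of $L$, every cut of $T$ charges at least $\ln k$ to at least half of the $n=2k^3$ elements. The loss is $\Omega(n\log n)$, which is the order of the largest possible VI.

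## 3. Results and Discussion

### 3.1 Replacing the logarithm makes the problem hard

Our main lower bound uses no node scores. Its proof, and that of Theorem 3, are in the appendix.

**Theorem 2.** *Let $g$ be a penalty that satisfies one of the following:*

*(a) $h(p)=o(\ln(1/p))$ as $p\to0$;*

*(b) $g$ is additive, $d_g$ obeys the triangle inequality, and $d_g$ is not a constant multiple of VI.*

*Then, for some $\gamma>0$ depending on $g$, it is NP-hard to find a solution of* $d_g$-DOUBLE CUT *within $\gamma n$ of the optimum. This holds even if $T$ is a dendrogram and $L$ has two levels.*

| Distance | Penalty $g(p,r)$ | DOUBLE CUT |
|---|---|---|
| VI | $\ln(1/p)+\ln(1/r)$ | polynomial |
| B-cubed precision and recall loss [2] | $2-p-r$ | NP-hard by (a) |
| Element-centric loss [9] | $1-\min(p,r)$ | NP-hard by (a) |
| Elementwise F-measure loss | $1-2pr/(p+r)$ | NP-hard by (a) |
| Elementwise Jaccard loss | $1-pr/(p+r-pr)$ | NP-hard by (a) |
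| Power penalty, any $q>0$ | $(2-p^q-r^q)/q$ | NP-hard by (a) |
| VI plus B-cubed, any $\varepsilon>0$ | $\ln\frac1{pr}+\varepsilon(2-p-r)$ | NP-hard by (b) |

Table 1: Complexity of Problem 1 for several penalties. With flat annotations, the dynamic program of [14] solves every row. The last two rows converge to VI as $q\to0$ and $\varepsilon\to0$.

The last row uses the fact that the B-cubed loss is a metric. To see this, let $G(D|C)=\sum_e(1-p_e)$. This is $n$ times the probability that $D$ separates a random element from a random member of its $C$-cluster. Distinguishing whether a third clustering $B$ separates the pair gives $G(D|C)\le G(B|C)+G(D|B\wedge C)$, where $\wedge$ denotes common refinement. The last term is at most $G(D|B)$ by concavity of the Gini index. The loss $G(D|C)+G(C|D)$ therefore obeys the triangle inequality.

**Variations.** VI itself shows that $o(\cdot)$ cannot be relaxed to $O(\cdot)$ in (a). Unless P = NP, neither additivity nor the triangle inequality can be dropped from (b):

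- The non-additive penalty $\max(\ln\frac1p,\ln\frac1r)$ gives the metric $\frac12\mathrm{VI}+\frac12\sum_e\big|\ln|C(e)|-\ln|D(e)|\big|$. It is attractive because $|x-y|$ is submodular.
- The additive penalty with $h(p)=1/p-1$ has $w=a+b-2m$ and is also attractive. If $u$ meets $k$ children of $v$ and $u_i$ meets $k_i$ of them, the term $a$ contributes $\sum_{i:k_i\ge1}|u_i|(k_i-1)-|u|(k-1)\le0$ to (1). The term $b$ is symmetric, and $m$ contributes nothing.

### 3.2 With node scores, one sign condition decides the complexity

**Theorem 3.** *Let $d$ be a regular decomposable distance that is not attractive. Then, for some $\gamma>0$, it is NP-hard to find a solution of* SCORED $d$-DOUBLE CUT *within $\gamma n$ of the optimum, even if both hierarchies have at most two levels.*

Thus, unless P = NP, the network of Theorem 1 already handles every regular, efficiently computable distance for which Problem 2 is tractable. This yields a statement about metrics that requires neither additivity nor monotonicity.

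**Corollary 1.** *Suppose that P ≠ NP and that $d$ is a regular metric of degree 1 for which* SCORED $d$-DOUBLE CUT *can be solved within $\gamma n$ in polynomial time for every fixed $\gamma>0$. Then there is $\lambda>0$ such that $d\le\lambda\,\mathrm{VI}$, with equality whenever one clustering refines the other.*

*Proof.* By Theorem 3, $d$ is attractive. If $C'$ refines $C$ and $D'$ refines $D$, summing (1) over the clusters that are split gives
$$d(C,D)+d(C',D')\le d(C,D')+d(C',D).$$
Taking $C'=D$ gives the reverse of the triangle inequality, so $d$ is additive along chains of refinements.

Put $\ell(x)=w(x,1,1)$. On $k$ elements, consider the chain that passes from one cluster, through a cluster of size $j$ and $k-j$ singletons, to all singletons. Additivity gives $\ell(k/j)=\ell(k)-\ell(j)$. Hence $\ell(xy)=\ell(x)+\ell(y)$ for rational $x,y\ge1$, and continuity forces $\ell=\lambda\ln$. If $D$ refines $C$, then $d(C,D)=\sum_e\ell(|C(e)|/|D(e)|)=\lambda\,\mathrm{VI}(C,D)$. For a general pair,
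$$d(C,D)\le d(C,C\wedge D)+d(C\wedge D,D)=\lambda\,\mathrm{VI}(C,D).\qquad\square$$

**Variations.** The entropies of order $\alpha>0$ [6, 10] give regular distances with
$$w=\frac{m\,(a^{\alpha-1}+b^{\alpha-1}-2m^{\alpha-1})}{\alpha-1}.$$
The case $\alpha=2$ is Mirkin's pair-counting metric [11], and the limit $\alpha\to1$ is VI. For $\alpha>1$, attractiveness is the known fact that conditioning does not increase these entropies [6, 8]. For $\alpha<1$, splitting a $2\times2$ grid into rows on one side and columns on the other gives the coupling $2(2^\alpha-2)^2/(1-\alpha)>0$. Problem 2 is therefore NP-hard for $\alpha<1$ and tractable for rational $\alpha\ge1$. VI again lies exactly on the boundary.

### 3.3 Minimum cuts cannot be avoided for VI

**Theorem 4.** *The minimum $s$–$t$ cut problem in unweighted undirected graphs reduces in linear time to* VI-DOUBLE CUT *on two-level hierarchies. If the number of clusters of $C$ is prescribed,* VI-DOUBLE CUT *is NP-hard.*

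*Proof.* Take a graph with $\nu$ vertices, none of them isolated. For each vertex $i$ and incident edge $f$, create elements $(i,f,0)$ and $(i,f,1)$. The roots of $T$ group the elements by vertex, and the roots of $L$ group them by edge. Each root has two children, determined by the last coordinate.

The element $(i,f,b)$ costs $\ln(2\deg i)$ if $x_i=y_f$, and $\ln(4\deg i)$ otherwise. After minimizing over $y$, the objective is a constant plus $2\ln2$ times the number of edges cut by $x$. Deleting the children of $s$ forces $x_s=0$, and replacing the root $t$ by its children forces $x_t=1$. This proves the first claim.

Without these two changes, $|C|=\nu+\sum_ix_i$. Prescribing $|C|=3\nu/2$ gives minimum bisection, which is NP-hard on regular graphs [3]. □

## 4. Conclusion

VI-Cut extends to hierarchical annotations with no loss of optimality, at the price of a minimum-cut computation. Unless P = NP, no other additive precision–recall metric admits such an extension, up to scale, and neither does any penalty of sublogarithmic growth. The unbounded logarithmic charge of VI thus has a computational justification. Our complete classification needs node scores, and classifying all regular distances without them remains open. We have not tested whether joint cuts improve biological predictions.

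## Appendix: Proofs of Theorems 2 and 3

Both reductions use the APX-hardness of MAX CUT on cubic graphs [1]: *there is $\gamma_0>0$ such that, given a cubic graph on $\nu$ vertices, it is NP-hard to find a cut with at most $\gamma_0\nu$ fewer edges than the maximum.* All gadget parameters below depend only on the distance, so they are constants of the reduction.

### Proof of Theorem 2

Each vertex of the graph will be a large category of $L$, which is either kept or split. Each edge will be represented by two small nodes of $T$, which reward treating its endpoints differently.

**A growth bound.** In case (b), apply the triangle inequality to three clusterings of $k$ elements: one cluster, a cluster of size $j$ with $k-j$ singletons, and all singletons. This gives
$$h(1/k)\le h(j/k)+h(1/j)\qquad(1\le j\le k). \tag{3}$$
In particular, $h(k^{-i})\le i\,h(1/k)$. Hence, in both cases,
$$g(p,r)\le h(p)+h(r)=O\big(1+\ln\tfrac1{pr}\big). \tag{4}$$
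Let $h_0=\lim_{p\to0}h(p)\in(0,\infty]$.

**The instance.** The parameters are rationals $\theta,z\in(0,1)$ and $s\in(0,1/6]$, a rational probability vector $\pi$ with at least two entries, all positive, and a large integer $N$ that makes every size below integral. Put $\theta'=1-\theta$ and $\mu=(1-3s)/2$. The *mass* of a set is its size divided by $N$.

For each ordered pair $(i,j)$ of adjacent vertices, create disjoint sets $X_{ij}$ and $Y_{ij}$ of masses $\theta s$ and $\theta's$. Let $u_{ij}=X_{ij}\cup Y_{ij}$, and divide it into *pieces*. If $h_0<\infty$, the pieces are singletons. If $h_0=\infty$, the $k$th piece contains a fraction $\pi_k$ of $X_{ij}$ and a fraction $\pi_k$ of $Y_{ij}$.

For each vertex $i$, create a *bulk* consisting of two halves of mass $\mu$. Let $Z_i$ be a subset of the first half of mass $z\mu$, and let $W_i$ be the rest of the bulk. The hierarchies are as follows.

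- $L$ has a root $Q_i$ of mass 1 for each vertex $i$. It consists of the bulk of $i$ and the sets $X_{ij},Y_{ji}$ for the three neighbors $j$. Its children, all leaves, are the two halves of the bulk, the sets $X_{ij}$, and the nonempty intersections of each $Y_{ji}$ with the pieces of $u_{ji}$.
- $T$ has root $E$, whose children are all the sets $u_{ij}$, $Z_i$ and $W_i$. The children of $u_{ij}$ are its pieces. Every other non-singleton node has singletons as its children.

Thus $n=N\nu$. Let $y_i=1$ if $D$ splits $Q_i$, and $y_i=0$ otherwise.

Suppose for now that $C\ne\{E\}$. Given $y$, the cuts inside the children of $E$ can be optimized independently. Let $N\,F(y_i,y_j)$ be the least cost of the elements of $u_{ij}$, and $N\,R(y_i)$ the least cost of the bulk of $i$. Define
$$K=F(0,0)+F(1,1)-F(0,1)-F(1,0),$$
$$M=R(0)+3F(0,0),\qquad \beta=R(1)+3F(1,1)-M.$$
An edge $\{i,j\}$ contributes $F(y_i,y_j)+F(y_j,y_i)$. This equals $F(y_i,y_i)+F(y_j,y_j)$, less $K$ if $y_i\ne y_j$. The best objective for a given $y$ is therefore
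$$N\Big(\nu M+\beta\sum_iy_i-K\cdot\mathrm{cut}(y)\Big). \tag{5}$$
We will choose the parameters so that $K>0$, $|\beta|\le\gamma_0K/2$ and $M<h_0$.

**The edge gadgets.** Bars denote limits as $N\to\infty$. These exist because each child of $E$ has a bounded number of cuts, each with a limiting cost. A singleton cluster $\{e\}$ costs $h(1/|D(e)|)$, which tends to $h_0$ unless $D(e)$ is a singleton. If $h_0=\infty$, then $L$ has no singletons, so cuts that use singletons are never optimal for large $N$. In either case, only two cuts of $u_{ij}$ matter: the node itself and its pieces.

Replacing $u_{ij}$ by its pieces changes the cost of $X_{ij}$ by $Ns(\xi_{y_i}+o(1))$ and the cost of $Y_{ij}$ by $Ns(\eta_{y_j}+o(1))$. Reading off the precisions and recalls gives:

| | $h_0=\infty$ | $h_0<\infty$ |
|---|---|---|
| $\xi_0/\theta$ | $\sum_k\pi_k\,g(\theta,\theta s\pi_k)-g(\theta,\theta s)$ | $h_0-g(\theta,\theta s)$ |
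| $\xi_1/\theta$ | $\sum_k\pi_k\,g(\theta,\pi_k)-h(\theta)$ | $h_0-h(\theta)$ |
| $\eta_0/\theta'$ | $\sum_k\pi_k\,g(\theta',\theta's\pi_k)-g(\theta',\theta's)$ | $h_0-g(\theta',\theta's)$ |
| $\eta_1/\theta'$ | $h(\theta')-\sum_k\pi_k\,h(\theta'\pi_k)$ | $-h_0$ |

The cost of keeping $u_{ij}$ whole is a function of $y_i$ plus a function of $y_j$, so it cancels in $K$. With $\psi(t)=\min(0,t)$,
$$\bar K/s=\psi(\xi_0+\eta_0)+\psi(\xi_1+\eta_1)-\psi(\xi_0+\eta_1)-\psi(\xi_1+\eta_0).$$
Suppose that
$$\xi_0<\xi_1,\qquad \eta_1<\eta_0,\qquad \xi_0+\eta_1<0<\xi_1+\eta_0. \tag{6}$$
Then the first two arguments of $\psi$ lie strictly between the last two and have the same sum. The last two have opposite signs, so $\psi$ lies strictly above its chord between them. Hence $\bar K>0$.

**Lemma 1.** *We can fix $\theta$ and $\pi$ so that (6) holds for arbitrarily small rational $s$.*

*Proof.* First let $h_0<\infty$. Choose $\theta$ so close to 1 that $\xi_1>\theta'h_0$. Since $g(\theta',\theta's)\le h(\theta')+h_0$, we have $\eta_0\ge-\theta'h(\theta')>\eta_1$, and therefore $\xi_1+\eta_0>0$. Also $\xi_0\le\theta(h_0-h(\theta s))$, and this bound tends to 0 with $s$. So (6) holds for all small $s$.

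Now let $h_0=\infty$. Monotonicity gives $\xi_0,\eta_0\ge0$, so it suffices to obtain
$$\xi_0<\min(\xi_1,-\eta_1). \tag{7}$$
The right side does not depend on $s$.

*Case (a).* Take $\theta=2/3$ and $\pi=(1/2,1/2)$. Then $\xi_1\ge\theta(h(1/2)-h(2/3))>0$, and $-\eta_1>0$ because $h$ is strictly decreasing. The sum of $\xi_0$ over $s=2^{-3},\dots,2^{-i}$ telescopes and is at most $\theta\,g(\theta,\theta2^{-i-1})=o(i)$. Hence (7) holds for infinitely many of these $s$.

*Case (b).* Let $\Phi_\pi(t)=\sum_k\pi_kh(t\pi_k)-h(t)$. By additivity,
$$\xi_0=\theta\,\Phi_\pi(\theta s),\qquad \xi_1=\theta\,\Phi_\pi(1),\qquad -\eta_1=\theta'\,\Phi_\pi(\theta').$$
Since $\Phi_\pi(1)>0$, we have $\xi_1<-\eta_1$ for small $\theta$. It therefore suffices to find a rational $\pi$ with $\liminf_{t\to0}\Phi_\pi(t)<\Phi_\pi(1)$; continuity then allows $s$ to be rational.

Suppose there is none. The uniform $\pi$ on $k\ge2$ points gives
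$$\liminf_{t\to0}\,[h(t/k)-h(t)]\ge h(1/k).$$
Together with $h(k^{-i})\le i\,h(1/k)$, this shows that $h(k^{-i})/i\to h(1/k)$. By monotonicity, $h(t)/\ln(1/t)\to h(1/k)/\ln k$ as $t\to0$. The limit cannot depend on $k$, so $h(1/k)=\lambda\ln k$ for a single $\lambda$ and all $k$.

Monotonicity now gives $h(t)=\lambda\ln(1/t)+o(1)$, and hence $\Phi_\pi(t)\to\lambda\sum_k\pi_k\ln(1/\pi_k)$ for every $\pi$. For $\pi=(j/k,1/k,\dots,1/k)$ with $j<k$, our supposition becomes $h(j/k)\le\lambda\ln(k/j)$. Inequality (3) gives the reverse. By continuity, $h(p)=\lambda\ln(1/p)$ everywhere, so $d_g=\lambda\,\mathrm{VI}$, contrary to (b). □

**The vertex gadgets.** The limiting costs of the bulk are
$$\bar R(0)=z\mu\,h(z\mu)+(2-z)\mu\,h((2-z)\mu),$$
$$\bar R(1)=z\mu\,h(z)+\mu\min\Big\{(1-z)\,g\big(\tfrac{1-z}{2-z},1-z\big)+h\big(\tfrac1{2-z}\big),\ (2-z)h_0\Big\}.$$
By (4), both extend continuously to $(z,s)\in[0,1]\times[0,1/6]$. At $s=0$, the difference $\bar R(1)-\bar R(0)$ equals $h(1/2)$ for $z=0$ and $-h(1/2)$ for $z=1$. The values of $\bar F$ do not depend on $z$, and by (4) they are $O(s\ln(1/s))$.

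Consequently, for all small $s$, the continuous function $\bar\beta$ changes sign as $z$ runs from 0 to 1. For all small $s$ we also have $\bar M<h_0$ for every $z$. This is trivial if $h_0=\infty$. Otherwise it follows from $\bar R(0)\le\frac34h_0+\frac14h(1/4)$, which holds because $W_i$ has mass at least $1/4$.

Fix a small $s$ that also satisfies (6), so that $\bar K>0$. As $\bar K$ does not depend on $z$, we can next fix a rational $z\in(0,1)$ with $|\bar\beta|<\gamma_0\bar K/2$. Finally, fix $N$ so large that $K>0$, $|\beta|\le\gamma_0K/2$ and $M<h_0$.

**Completing the reduction.** Every cluster of $D$ has mass at most 1, so the cut $C=\{E\}$ costs at least $n\,h(1/\nu)$. The optimum is at most $nM$ by (5), and $h(1/\nu)\to h_0>M$. Hence, for a sufficiently small $\gamma\le\gamma_0K/2$ and all large $\nu$, a solution within $\gamma n$ of the optimum has $C\neq\{E\}$. By (5), its vector $y$ cuts at most $(\gamma+|\beta|)\nu/K\le\gamma_0\nu$ fewer edges than the maximum. □

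### Proof of Theorem 3

A *junction of size $(a,b)$* is a pair of sets $u,v$ of sizes $a,b$, each partitioned into children. An element of either set is *spare* if it is a singleton child and lies outside the other set. Regrouping spare elements into different children does not change the coupling. For an integer $p$ with $a,b\ge6p$, a *$p$-port* is a junction in which:

- $u\cap v$ consists of two blocks of $p$ elements;
- in each of $u$ and $v$, either $u\cap v$ is a child or its two blocks are children;
- all other elements are spare.

There are four types of $p$-port of each size.

**Lemma 2.** *There are integers $p$ and $a,b\ge6p$, and two junctions of size $(a,b)$ whose couplings are nonzero and of opposite signs, such that one is a $p$-port and the other has at least $2p$ spare elements in each set.*

*Proof.* Through (1), the couplings of the four 1-ports are continuous functions $J_{\sigma\tau}(a,b)$ on the real quadrant $\Omega=[6,\infty)^2$. Here $\sigma,\tau\in\{0,1\}$ record whether the intersection is divided in $u$ and in $v$. Let $P_0$ and $P_1$ be the two partitions of a two-element set. Then
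$$J_{00}+J_{11}-J_{01}-J_{10}=-d(P_0,P_1)-d(P_1,P_0)<0,$$
so the four functions never vanish together. Let $U_+$ and $U_-$ be the subsets of $\Omega$ on which some $J_{\sigma\tau}$ is positive and negative, respectively. They are relatively open and cover $\Omega$.

Suppose they intersect. Then they share a rational point. Multiply it by a common denominator $p$. By homogeneity, we obtain two $p$-ports of the same size and opposite signs, each with at least $4p$ spare elements in each set.

Otherwise, since $\Omega$ is connected, one of $U_+,U_-$ equals $\Omega$. So 1-ports of one fixed sign exist at every integer size in $\Omega$. A junction of the opposite sign also exists: a positive one because $d$ is not attractive, and a negative one by taking $u=v$ to be a two-element set. Let its coupling be $J$. Replace each of its elements by $t$ copies, and add two spare elements to each set. By homogeneity and continuity, the new coupling divided by $t^\alpha$ tends to $J$. For large $t$, this junction and a 1-port of the same size prove the lemma. □

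Call the two junctions of Lemma 2 the *port* and the *gate*. Given a cubic graph, create a root $u_i$ of $T$ for each vertex $i$. For each edge $\{i,j\}$, create a root $u'$ of $T$ and roots $v,v'$ of $L$, overlapping along the path
$$u_i\ \overset{\text{port}}{\text{———}}\ v\ \overset{\text{port}}{\text{———}}\ u'\ \overset{\text{gate}}{\text{———}}\ v'\ \overset{\text{port}}{\text{———}}\ u_j .$$
These roots have size $a$ in $T$ and size $b$ in $L$, and they have no other overlaps. There is room for this, because a root holds at most three ports and the ports of $u'$ and $v'$ occupy spare elements of the gate. An element covered by only one hierarchy becomes a singleton root of the other. Both hierarchies have at most two levels, and $n=\Theta(\nu)$.

Substitute $xy=\frac12(x+y-\mathbf 1[x\ne y])$ in (2). The distance becomes an affine function plus a term $-\frac12J\,\mathbf 1[x\ne y]$ for each consecutive pair on each path. A score on a root is paid exactly when its variable is 0. Giving each root a score equal to its linear coefficient therefore makes the affine part constant.

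A positive coupling now prefers different values, and a negative coupling prefers equal values. Each path has one or three positive couplings. Its four preferences can all be met exactly when $x_{u_i}\ne x_{u_j}$. Otherwise, the best choice of its inner variables violates one preference of least strength, at a cost $\delta=\frac12\min(|J_{\rm port}|,|J_{\rm gate}|)>0$. After the inner variables are optimized, the objective is a constant minus $\delta$ times the number of cut edges.

The scores take at most four values, one for each kind of root. Replace them by fixed rationals within $\varepsilon$. This changes the objective by $O(\varepsilon\nu)$. For sufficiently small constants $\varepsilon$ and $\gamma$, a solution within $\gamma n$ of the optimum thus gives a cut within $\gamma_0\nu$ of the maximum. □
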